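# Viterbi Training for PCFGs: A Short Proof of Hardness from Hamiltonian Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Viterbi training chooses rule probabilities and derivations that jointly maximize the likelihood of a sample of strings. Cohen and Smith (2010) proved that this problem is NP-hard for probabilistic context-free grammars, even to approximate within a factor above 1/2. We give a proof of a few lines, in which the grammar is a directed graph and the sample is one string over a one-letter alphabet. The proof applies directly to hidden Markov models and rules out every constant approximation factor.

## 1 Introduction

Probabilistic context-free grammars (PCFGs) are often trained on unannotated text with Viterbi EM, which alternately parses the text and re-estimates the rule probabilities. This is a local search. Cohen and Smith (2010) showed that the global problem behind it, Viterbi training, is NP-hard.

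Their proof encodes a 3-SAT formula in a grammar with layers of nonterminals for literals, pairs of literals, clauses and conjunctions. One lemma excludes two kinds of inconsistent assignment, and a second relates parses to satisfiability. A separate estimate on relative frequencies gives hardness of approximation.

In this paper, we read a graph on $N$ vertices as a grammar whose derivations are walks, and we train it on a string of length $N$. A Hamiltonian path can be given probability 1. Any other walk of that length contains a cycle. Deleting the cycle leaves a second walk that is at least as probable, so the first has probability at most 1/2. This proves exact and approximate hardness together, with no gadgets and no case analysis.

We fix notation in §2 and state the problem in §3. §4 contains the whole proof of the main theorem, and §5 draws the consequence for approximation. §6 treats other models and objectives, and gives a second short proof that starts from 3-SAT. §7 discusses earlier work.

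## 2 Background and Notation

Let $\boldsymbol{G}$ be a context-free grammar. Parameters $\boldsymbol{\theta}$ for $\boldsymbol{G}$ assign a number $\theta_{A\to\beta}\ge 0$ to each rule, with $\sum_\beta\theta_{A\to\beta}=1$ for each nonterminal $A$. A derivation (parse tree) $z$ with yield $x$ has probability

$$p(x,z\mid\boldsymbol{\theta})=\prod_{A\to\beta}(\theta_{A\to\beta})^{f_{A\to\beta}(z)}, \tag{1}$$

where $f_{A\to\beta}(z)$ counts the uses of the rule in $z$. Since $z$ determines $x$, we also write this as $p(z\mid\boldsymbol{\theta})$. We write $L(\boldsymbol{G})$ for the language of $\boldsymbol{G}$ and $D(\boldsymbol{G},x)$ for the set of derivations of $x$.

Eq. 1 is the probability of obtaining $z$ by repeatedly rewriting the leftmost nonterminal at random according to $\boldsymbol{\theta}$. Distinct derivations are mutually exclusive outcomes of this process. Summing over all derivations of all strings therefore gives

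$$\sum_z p(z\mid\boldsymbol{\theta})\le 1. \tag{2}$$

## 3 Viterbi Training

We use the formulation of Cohen and Smith (2010).

**Problem 1.** ViterbiTrain

**Input:** *A context-free grammar $\boldsymbol{G}$ and strings $x_1,\dots,x_n\in L(\boldsymbol{G})$.*

**Output:** *Parameters $\boldsymbol{\theta}$ and derivations $z_i\in D(\boldsymbol{G},x_i)$ that maximize*

$$\mathcal{L}(\boldsymbol{\theta},\boldsymbol{z})=\prod_{i=1}^n p(x_i,z_i\mid\boldsymbol{\theta}). \tag{3}$$

The decision version also takes a threshold $\alpha$, and asks whether the maximum is at least $\alpha$.

## 4 Hardness of Viterbi Training

We reduce from the following textbook NP-complete problem (Sipser, 2006, §7.5).

**Problem 2.** HamPath

**Input:** *A directed graph $H$ on $N\ge3$ vertices, and two vertices $s$ and $t$.*

**Output:** *1 if $H$ has a Hamiltonian path, meaning a path from $s$ to $t$ that visits every vertex exactly once, and 0 otherwise.*

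We may assume that $H$ contains the edge $(s,t)$ and a loop at every vertex, since no Hamiltonian path can use these edges. Define a grammar $\boldsymbol{G}_H$ and a training string:

1. The nonterminals are the vertices of $H$, the start symbol is $s$, and the only terminal is $\mathtt{a}$.
2. The rules are $u\to\mathtt{a}\,v$ for each edge $(u,v)$, and $t\to\mathtt{a}$.
3. The string is $\mathtt{a}^N$.

The derivations of $\mathtt{a}^\ell$ are exactly the walks $(v_1,\dots,v_\ell)$ from $s$ to $t$, and we identify the two (Figure 1). The added edges only make the instance well formed: every nonterminal has a rule, and the walk $(s,\dots,s,t)$ shows that $\mathtt{a}^N\in L(\boldsymbol{G}_H)$.

```
(s,u,v,t)     s ⇒ a u ⇒ aa v ⇒ aaa t ⇒ aaaa
(s,u,u,t)     s ⇒ a u ⇒ aa u ⇒ aaa t ⇒ aaaa
(s,u,t)       s ⇒ a u ⇒ aa t ⇒ aaa
```

*Figure 1: Three walks in a graph on four vertices, with their derivations. The first is Hamiltonian. Under any parameters, the second is no more probable than the third.*

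**Lemma 1.** *If $z\in D(\boldsymbol{G}_H,\mathtt{a}^N)$ is a Hamiltonian path, then $p(z\mid\boldsymbol{\theta})=1$ for some $\boldsymbol{\theta}$.*

*Proof.* The derivation rewrites each nonterminal exactly once. Give probability 1 to the rules it uses and 0 to the rest. □

**Lemma 2.** *If $z\in D(\boldsymbol{G}_H,\mathtt{a}^N)$ is not a Hamiltonian path, then $p(z\mid\boldsymbol{\theta})\le\frac12$ for every $\boldsymbol{\theta}$.*

*Proof.* The walk $z=(v_1,\dots,v_N)$ repeats a vertex, say $v_i=v_j$ with $i<j$. Deleting $v_{i+1},\dots,v_j$ leaves a shorter walk $z'$ from $s$ to $t$. The deletion only removes factors from Eq. 1, each at most 1, so $p(z'\mid\boldsymbol{\theta})\ge p(z\mid\boldsymbol{\theta})$. By Eq. 2, these two probabilities sum to at most 1. □

Thus the optimum of ViterbiTrain on $(\boldsymbol{G}_H,\mathtt{a}^N)$ is 1 if $H$ has a Hamiltonian path, and at most $\frac12$ otherwise. The instance is built in polynomial time. Taking $\alpha=1$ proves the main theorem.

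**Theorem 3** (Cohen and Smith, 2010)**.** *It is NP-hard to decide whether the optimum of* ViterbiTrain *reaches a given threshold.*

The proof shows more: the theorem holds for right-linear grammars, a one-letter alphabet and a single training string.

## 5 Hardness of Approximation

A $\rho$-approximation algorithm returns $(\boldsymbol{\theta},\boldsymbol{z})$ with $\mathcal{L}(\boldsymbol{\theta},\boldsymbol{z})$ at least $\rho$ times the optimum. Fix $\rho\in(0,1]$, choose an integer $n$ with $2^{-n}<\rho$, and run such an algorithm on $\boldsymbol{G}_H$ with $n$ copies of $\mathtt{a}^N$.

If $H$ has a Hamiltonian path, the optimum is 1 by Lemma 1, so the returned value exceeds $2^{-n}$. Some returned $z_i$ then has probability above $\frac12$, and by Lemma 2 it is a Hamiltonian path. We can therefore decide HamPath by checking whether any returned walk is Hamiltonian.

**Corollary 4.** *Unless* P = NP, ViterbiTrain *has no polynomial-time $\rho$-approximation algorithm for any constant $\rho\in(0,1]$.*

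For $\rho>\frac12$ one string suffices, which is the approximation result of Cohen and Smith (2010, §5).

## 6 Extensions of the Hardness Result

Nothing in this section is needed for the results above.

### 6.1 Hidden Markov Models

The grammar $\boldsymbol{G}_H$ is already a hidden Markov model (HMM) with a prescribed transition graph. Its states are the vertices of $H$, all of which emit $\mathtt{a}$. It starts at $s$, moves along edges, and may pass from $t$ to a silent end state. Its transition probabilities are exactly the parameters $\boldsymbol{\theta}$. Theorem 3 and Corollary 4 therefore hold for such HMMs, with no tying of parameters between states.

### 6.2 Non-recursive Grammars

The grammar of Cohen and Smith is non-recursive, whereas $\boldsymbol{G}_H$ is recursive. The non-recursive case also has a short proof, obtained by paring down their construction. It keeps their starting problem, 3-SAT, and their idea of parsing repetitions of $10$. The change is that a clause selects one true literal, and the position of the variable encodes the sign of that literal.

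Let $\phi$ be a 3-CNF formula with clauses $C_1,\dots,C_m$. Take as nonterminals a start symbol $S$, the clauses and the variables, with rules

$$
\begin{aligned}
S&\to C_1\cdots C_m,\\
C_j&\to Y\,0 &&\text{for each literal } Y \text{ of } C_j,\\
C_j&\to 1\,Y &&\text{for each literal } \bar Y \text{ of } C_j,\\
Y&\to 0\mid 1 &&\text{for each variable } Y.
\end{aligned}
$$

The string is $(10)^m$. Each $C_j$ derives two symbols, so a derivation of this string amounts to choosing one literal in each clause and rewriting that occurrence of its variable to the value that makes the literal true. In particular, the string is in the language.

If $\phi$ has a satisfying assignment, give probability 1 to the value of each variable and to one true literal in each clause. This yields a derivation of probability 1.

If $\phi$ is unsatisfiable, every derivation of $(10)^m$ uses both $Y\to0$ and $Y\to1$ for some $Y$. Otherwise the values it uses would extend to a satisfying assignment. Its probability is thus at most $\theta_{Y\to0}(1-\theta_{Y\to0})\le\frac14$.

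The long rule for $S$ can be replaced by a chain of binary rules of probability 1. This gives a second, independent proof of Theorem 3, in the following form.

**Proposition 5.** *For non-recursive grammars over $\{0,1\}$ with right-hand sides of length at most two, and a single training string, it is NP-hard to distinguish a* ViterbiTrain *optimum of 1 from an optimum of at most $\frac14$.*

### 6.3 Other Objectives

ConditionalViterbiTrain replaces Eq. 3 by $\prod_i p(z_i\mid\boldsymbol{\theta},x_i)$, where $\boldsymbol{\theta}$ must give each $x_i$ positive probability. Cohen and Smith (2010, Theorem 4) state that its decision version is NP-hard, but their reduction does not separate the two cases for this objective. In their grammar, give probability 1 to any one rule for each clause, and probability $\frac12$ to each rule that produces a terminal. The training string then has exactly one derivation of positive probability, so the conditional objective is 1 whether or not the formula is satisfiable.

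The statement is nevertheless true. Add to $\boldsymbol{G}_H$ a new start symbol $S$ with the single rule $S\to s\,s$, and train on $\mathtt{a}^{2N}$. A derivation is an ordered pair $(w,w')$ of walks from $s$ to $t$, with $2N$ vertex occurrences in total. If $w$ is a Hamiltonian path, the parameters of Lemma 1 give $(w,w)$ joint probability 1, and hence conditional probability 1.

Suppose that $H$ has no Hamiltonian path, and let $(w,w')$ be any derivation of $\mathtt{a}^{2N}$.

- If $w\ne w'$, exchange the two walks.
- If $w=w'$, then $w$ has $N$ vertex occurrences and so contains a cycle. Delete the cycle from the first copy and traverse it twice in the second.

Either operation gives a different derivation of $\mathtt{a}^{2N}$ with the same rule counts, and hence the same probability. So $(w,w')$ has conditional probability at most $\frac12$.

**Theorem 6.** *It is NP-hard to distinguish a* ConditionalViterbiTrain *optimum of 1 from an optimum of at most $\frac12$.*

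This grammar is recursive and not right-linear, so we claim Theorem 6 only for general PCFGs.

Finally, consider the objective of ordinary EM, the marginal likelihood $p(\mathtt{a}^N\mid\boldsymbol{\theta})=\sum_{z\in D(\boldsymbol{G}_H,\mathtt{a}^N)}p(z\mid\boldsymbol{\theta})$. It is a polynomial on a compact set, so it attains its maximum. If $H$ has a Hamiltonian path, the maximum is 1 by Lemma 1. Otherwise, whenever a derivation $z$ of $\mathtt{a}^N$ has positive probability, so does the walk $z'$ in the proof of Lemma 2. The yield of $z'$ is shorter, so Eq. 2 gives $p(\mathtt{a}^N\mid\boldsymbol{\theta})<1$. Maximizing the marginal likelihood is therefore NP-hard as well, even for the HMMs of §6.1.

## 7 Related Work

The closest work is Cohen and Smith (2010). The problem, Theorem 3, and the strategy of asking whether a derivation can have probability 1 are theirs. They later proved hardness of unsupervised log-loss minimization for probabilistic grammars (Cohen and Smith, 2012). We know of no earlier proof of Theorem 3 simpler than their original one. Their analysis of uniform initialization is a separate result, which we do not address.

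Hardness of learning probabilistic automata and HMMs was studied earlier by Abe and Warmuth (1992) and Terwijn (2002). Abe and Warmuth show that maximizing the marginal likelihood is hard already for two states, when the alphabet may grow. In our reduction the alphabet has one letter and the number of states grows.

The ingredients of §4 have precedents in other settings. Filar and Krass (1994) embedded the Hamiltonian cycle problem in a Markov decision process, where a deterministic policy picks one edge out of each vertex. Feinberg (2000) used such an embedding to show that finding optimal deterministic policies under constraints is NP-hard. Lemma 1 rests on the same correspondence. Nánási et al. (2012) turn a graph into an HMM whose state paths on a constant string are walks, in order to prove hardness of a decoding problem with fixed parameters. Deleting a cycle is the familiar step from the pumping lemma (see Sipser, 2006). Our contribution is the observation that the training objective by itself singles out Hamiltonian paths, and does so with a gap.

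The use of repeated variables to enforce consistency, as in §6.2, also appears in Angluin's (1980) proof that membership for pattern languages is NP-complete.

## 8 Conclusion

Viterbi training of a right-linear grammar on one unary string contains the Hamiltonian path problem. Deleting a cycle from a walk is enough to prove this, together with a gap between 1 and 1/2. The same step proves hardness for HMMs, for the marginal likelihood and, with one more rule, for the conditional objective.
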